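# Asymptotic law of the likelihood ratio for arctangent multilayer perceptrons with several inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression by a perceptron with one hidden layer, $d\ge2$ inputs, Gaussian noise of known variance and $r$ redundant hidden units. The inputs have a positive density and six moments. The parameters lie in a compact set that excludes constant and opposite hidden units and bounds the output weights below by a sufficiently small positive constant. Rynkiewicz derived the limit of the likelihood ratio from a second-order expansion, under a linear independence assumption. We show that this assumption cannot be removed, and we compute the correct limit for the arctangent and all other sigmoids of Pearson type IV. For these functions the second-order formula is right for $r\le1$ and wrong for every $r\ge2$. The correct limit grows like $(d+1)r$, whereas the formula stays bounded. For one true unit and standard Gaussian inputs, if $d\to\infty$ after the sample size and $r/d\to\kappa>0$, the two agree to first order exactly when $\kappa\le\frac14-\frac1{2\pi}$. When the true slopes are pairwise non-parallel, these sigmoids and the error function are, up to affine changes, the only smooth ones that violate the assumption.

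## 1 Introduction

A multilayer perceptron (MLP) with too many hidden units has a singular information matrix, so Wilks' theorem does not apply to its likelihood ratio (LR). Fukumizu [6] showed that the LR can diverge when the weights are unbounded. For bounded weights, with output weights kept away from zero, Rynkiewicz [11] adapted the method of Liu and Shao [10] and obtained a limit law; see also [12]. In that law a true unit is shared among several fitted units, and the sharing is detected at the second order of a Taylor expansion. One consequence is that the limit stays bounded however many units are added.

The expansion relies on assumption H-4 of [11]: the true units and their first two derivatives in the weights are linearly independent. It is discussed there for the logistic function, by the method of Fukumizu [5]. We ask how much of the result survives without it. The arctangent shows the difficulty. The function $\arctan((t-\mu)/s)$ is harmonic in $(\mu,s)$. Hence $m$ units placed on a regular polygon of radius $\tau$ imitate the central unit up to an error of order $\tau^m$.

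Differential equations of this kind are familiar for mixtures, and we borrow that point of view. Ho and Nguyen [7] related the heat equation to slow rates in Gaussian mixtures, and Zhang and Zhang [13] found the exact order. Le, Bariletto, Rinaldo and Ho [9] use the equation of the Student kernel to prove non-identifiability. The closest limit laws we know are those of Kasahara and Shimotsu [8] for normal mixture regressions, and of Chen, Li and Liu [2] for location-scale mixtures with possibly collinear derivatives. Both concern one extra component. General theory reduces such limits to a tangent cone (Chernoff [3], Drton [4]), but leaves the cone to be found.

In this paper we find the cone for the Pearson IV sigmoids, with any number $d\ge2$ of inputs and any numbers of true and redundant units. With several inputs, the fitted units can also tilt their slopes. Tilts and polygons act on different scales and compete for the same units. The outcome is described by one rank condition on a complex symmetric matrix.

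Section 2 gives the model and Section 3 the main theorem. Section 4 derives lower bounds on overfitting and the threshold $\frac14-\frac1{2\pi}$. Section 5 determines which sigmoids violate H-4. The main theorem is proved in the appendix.

## 2 The model

We observe $n$ independent copies of $(X,Y)$, where
$$Y=F_{\theta^0}(X)+\varepsilon .$$
The input $X$ has a positive density $q$ on $\mathbb R^d$, with $d\ge2$. The noise $\varepsilon$ is centered Gaussian and independent of $X$. Its variance is known, and we rescale it to $1$. We write $\|\cdot\|_2$ for the norm of $L^2(q)$ and $\mathrm i=\sqrt{-1}$.

### 2.1 The regression function

With $x=(1,x_1,\dots,x_d)^T$, put
$$F_\theta(x)=\beta+\sum_{j=1}^k a_j\,\phi(w_j^Tx).$$
The last $d$ coordinates of $w_j$ form its *slope*. Except in Theorem 5.2, $\phi$ is a *Pearson IV sigmoid*: for some $\alpha\in\mathbb C$ with $\operatorname{Re}\alpha>\frac12$,
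$$\phi'(t)=(1+\mathrm it)^{-\alpha}(1-\mathrm it)^{-\bar\alpha}=(1+t^2)^{-\operatorname{Re}\alpha}\,e^{2\operatorname{Im}\alpha\,\arctan t}.\tag{1}$$
The value $\alpha=1$ gives $\arctan t$, and $\alpha=\frac32$ gives $t/\sqrt{1+t^2}$.

### 2.2 Parameterization of the model

Let $\mathcal W\subset\mathbb R^{d+1}$ be a compact set of vectors with nonzero slopes, such that $\mathcal W\cap(-\mathcal W)=\emptyset$. For $0<\eta<M$, let
$$\Theta_k=\{\theta:\ |\beta|\le M,\ \ \eta\le a_j\le M,\ \ w_j\in\mathcal W\}.$$
The true function has $k^0$ units $(a_p^0,w_p^0)$, and $r=k-k^0\ge0$. Let $l_n$ be the log-likelihood, $\hat\theta$ a maximizer over $\Theta_k$, and
$$\lambda_n^k=l_n(\hat\theta)-l_n(\theta^0).$$

**Constraints on the parameter set.** The bound $a_j\ge\eta$ is taken from [11]. For odd $\phi$ it does not prevent units $w$ and $-w$ from cancelling, which is why we restrict $\mathcal W$. The identifiability assumption H-2 of [11] then holds, by Proposition 5.3.

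## 3 Asymptotic distribution of the LR statistic

We make two assumptions.

- **A-1:** The $w_p^0$ are distinct interior points of $\mathcal W$, $|\beta^0|<M$, and $(r+1)\eta<a_p^0<M$ for $1\le p\le k^0$, where $k^0\ge1$.
- **A-2:** $\mathbb E\|X\|^6<\infty$.

Let $(W_S)$ be the centered Gaussian process whose covariance is the inner product of $L^2(q)$. For a cone $\mathbb T$ in a finite-dimensional subspace, put
$$\Lambda(\mathbb T)=\sup_{S\in\mathbb T,\ \|S\|_2=1}\max(W_S,0)^2=\sup_{S\in\mathbb T}\big(2W_S-\|S\|_2^2\big).$$

Write $t_p={w_p^0}^Tx$. The limit given in [11] is $\Lambda(\mathbb Q_r)$, where $\mathbb Q_r$ consists of the functions
$$\gamma+\sum_{p=1}^{k^0}\Big(c_p\phi(t_p)+b_p^Tx\,\phi'(t_p)+x^TQ_px\,\phi''(t_p)\Big),\qquad Q_p\succeq0,\quad\sum_p\operatorname{rank}Q_p\le r .$$
Its proof uses the following assumption, which we state with the terms $x_a\phi''$ included, as in [12].

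- **H-4:** The functions $1$, $\phi(t_p)$, $x_a\phi'(t_p)$ and $x_ax_b\phi''(t_p)$, for $0\le a\le b\le d$ and $1\le p\le k^0$, are linearly independent. Here $x_0=1$.

This fails for (1), because $(1+t^2)\phi''=2(\operatorname{Im}\alpha-t\operatorname{Re}\alpha)\phi'$.

To describe the correct cone, put $g_0=\phi$ and
$$g_l(t)=\frac{\mathrm i\,\alpha(\alpha+1)\cdots(\alpha+l-2)}{l!}\;\frac{(1+t^2)\,\phi'(t)}{(t-\mathrm i)^l},\qquad l\ge1,$$
the product being empty for $l=1$. For the arctangent, $g_l(t)=\frac{\mathrm i}{l}(t-\mathrm i)^{-l}$.

Given $w\in\mathcal W$, let $t=w^Tx$. Let $y\in\mathbb R^{d-1}$ be orthonormal coordinates of the component of the input orthogonal to the slope of $w$. A *block at $w$* is a finite sum
$$G=\operatorname{Re}\sum_{l\ge0}\Big(A_l\,g_l(t)+B_l^Ty\;g_l'(t)\Big)+\tfrac12\,y^TCy\;\phi''(t).\tag{2}$$
Here $A_l\in\mathbb C$ and $B_l\in\mathbb C^{d-1}$, with $A_0,B_0$ real, and $C$ is a real symmetric matrix.

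A block *admits the level* $h\ge1$ if $C\succeq0$, $A_l=0$ for $l>2h$, and $B_l=0$ for $l>h$. Its *cost* at that level is
$$2(h-1)+\operatorname{rank}_{\mathbb C}\Gamma,\qquad\text{where }\ \Gamma=\begin{pmatrix}A_{2h}&B_h^T\\ B_h&C\end{pmatrix}.\tag{3}$$
Let $\mathbb T_r$ be the set of functions $\gamma+\sum_pG_p$ in which $\gamma\in\mathbb R$, each $G_p$ is a block at $w_p^0$ admitting some level $h_p$, and the total cost is at most $r$. By Proposition 5.3 the coefficients of such a function are unique, so $\mathbb T_r$ is a closed cone.

**Theorem 3.1.** *Let $\phi$ satisfy (1), and assume A-1 and A-2.*

1. *As $n\to\infty$, $2\lambda_n^k$ converges in law to $\Lambda(\mathbb T_r)$.*
2. *The closure of $\mathbb Q_r$ is the part of $\mathbb T_r$ obtained with all $h_p=1$. For $r\le1$, $\Lambda(\mathbb T_r)=\Lambda(\mathbb Q_r)$. For $r\ge2$, $\Lambda(\mathbb T_r)\ge\Lambda(\mathbb Q_r)$ and the two laws differ.*
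3. *For $r\ge1$, the error $\max_j\min_p\|\hat w_j-w_p^0\|$ is $O_P(n^{-1/(2r+2)})$ and is not $o_P(n^{-1/(2r+2)})$.*

In (3), each pair of redundant units can raise a level by one, which frees $2(d+1)$ more real coefficients. The remaining units pay for the rank of $\Gamma$.

The lower bound in part 1 uses only parameters close to those that split each $a_p^0$ equally. It therefore also holds on the parameter set of [11], whenever these points are interior.

## 4 Consequences for the identification of the architecture

The consistency of penalized likelihood survives the failure of H-4. Consider widths $k\le K$, and assume A-2 and A-1 with $r=K-k^0$. For $k\ge k^0$, $\lambda_n^k$ is tight by Theorem 3.1. For $k<k^0$, $\lambda_n^k/n$ has a negative limit, by Proposition 5.3, compactness and the uniform law of large numbers. So every penalty of order $o(n)$ whose increments in $k$ tend to infinity selects $k^0$ with probability tending to one.

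The amount of overfitting, however, is very different. Put $D_0=k^0(d+2)+1$. The next two results concern the limit variables. These do not depend on $\eta$, although A-1 requires a smaller $\eta$ as $r$ grows.

**Theorem 4.1.** *Let $\phi$ satisfy (1), and fix the true function and an input law satisfying A-2.*

1. *$\Lambda(\mathbb T_r)$ is at least a $\chi^2$ variable with $D_0+2\lfloor r/2\rfloor(d+1)$ degrees of freedom.*
2. *$\Lambda(\mathbb T_r)/r\to d+1$ in probability as $r\to\infty$.*
3. *For every $r$, $\Lambda(\mathbb Q_r)$ is at most a $\chi^2$ variable with $D_0+k^0d(d+3)/2$ degrees of freedom.*

*Proof.* For a linear space $L$, $\Lambda(L)$ has the $\chi^2$ law with $\dim L$ degrees of freedom. The blocks of level $h$ with $\Gamma=0$ form a linear space of dimension $d+2+2(h-1)(d+1)$. Taking $h_1=\lfloor r/2\rfloor+1$ and all other levels equal to $1$ proves part 1.

The matrix $\Gamma$ has $d(d+3)/2$ real coordinates. With Theorem 3.1(2), this proves part 3. It also shows that $\mathbb T_r$ is covered by at most $(r+1)^{k^0}$ linear spaces of dimension at most $(d+1)r+O(1)$. The exponential tail bound for $\chi^2$ variables, a union bound and part 1 give part 2. ∎

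In particular, a fixed quantile of $\Lambda(\mathbb Q_r)$, used as a critical value, gives an asymptotic rejection probability that tends to one with $r$.

We now locate the width at which the error of the formula reaches leading order. For $0\le v\le\frac12$, define $z(v)\in[0,1]$ by
$$\frac2\pi\int_{z(v)}^1\sqrt{1-z^2}\,dz=v,$$
and put $z(v)=0$ for $v>\frac12$. Let $J(u)=\int_0^u2z(v)^2\,dv$.

**Theorem 4.2.** *Let $\phi$ satisfy (1), $k^0=1$ and $X\sim\mathcal N(0,I_d)$. Let $d\to\infty$ with $r/d\to\kappa\in(0,\infty)$, and put $\kappa_*=\frac14-\frac1{2\pi}$. Then, in probability,*
$$\frac{\Lambda(\mathbb Q_r)}{d^2}\to J(\kappa),\qquad
\frac{\Lambda(\mathbb T_r)}{d^2}\to\begin{cases}J(\kappa),&\kappa\le\kappa_*,\\[2pt] \kappa-\frac18+\frac1{2\pi},&\kappa>\kappa_*.\end{cases}$$
*The two limits are equal if and only if $\kappa\le\kappa_*$.*

*Proof.* Here $y$ is standard Gaussian and independent of $t$. A constant plus a block has the orthogonal decomposition
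$$f(t)+y^Tb(t)+\tfrac12\phi''(t)\,(y^TCy-\operatorname{tr}C).$$
The last term has norm $c\|C\|_F$ for a constant $c>0$. The value of $W$ on it is $c\operatorname{tr}(C\Xi)$, where $\Xi$ is a symmetric Gaussian matrix with independent entries, of variance $1$ on the diagonal and $\frac12$ above it. Over the matrices $C\succeq0$ of rank at most $\rho$, the maximum of $2c\operatorname{tr}(C\Xi)-c^2\|C\|_F^2$ is
$$\Sigma(\rho)=\text{the sum of the squared positive parts of the $\rho$ largest eigenvalues of }\Xi .$$
Wigner's theorem and the convergence of the largest eigenvalue [1, Section 2.1] say that the spectrum of $\Xi/\sqrt{2d}$ tends to the semicircle law on $[-1,1]$, and its maximum to $1$. Hence $\Sigma(\lfloor ud\rfloor)/d^2\to J(u)$. The convergence is uniform in $u$, by monotonicity.

Fix a level $h$ with $\rho=r+2-2h\ge0$, and let $\Lambda_h$ be the supremum over that part of $\mathbb T_r$. By Lemma 7.1, $\phi''$ is the real part of a combination of $g_1$ and $g_2$. So $f$ lies in a fixed space of dimension $4h+2$, and
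$$\Lambda_h\le\chi^2_{4h+2+(2h+1)(d-1)}+\Sigma(\rho).$$
If $\rho\ge1$, we may take $B_h=0$ and $\operatorname{rank}C\le\rho-1$, and choose the $A_l$ so that $f=0$. This gives
$$\Lambda_h\ge\chi^2_{(2h-1)(d-1)}+\Sigma(\rho-1).$$
There are $O(d)$ levels, and each $\chi^2$ variable has variance $O(d^2)$. By Chebyshev's inequality all of them equal $2hd+o_P(d^2)$, uniformly in $h$.

The level $h=1$ gives the limit for $\mathbb Q_r$. Maximizing over $h$ gives
$$\Lambda(\mathbb T_r)/d^2\to\max_{0\le u\le\kappa}\big(\kappa-u+J(u)\big).$$
The derivative $2z(u)^2-1$ changes from positive to negative where $z(u)=1/\sqrt2$, that is, at $u=\kappa_*$. Finally,
$$J(\kappa_*)=\frac4\pi\int_{1/\sqrt2}^1z^2\sqrt{1-z^2}\,dz=\frac18 .\qquad∎$$

## 5 Linear relations for sigmoidal transfer functions

We first separate units with different directions.

**Lemma 5.1.** *Let $e_1,\dots,e_P\in\mathbb R^d$ be pairwise non-parallel unit vectors. Let $(z_p,y_p)$ be orthonormal coordinates on $\mathbb R^d$, with $z_p$ the coordinate along $e_p$. Let $G_p$ be a polynomial of degree at most two in $y_p$ whose coefficients are smooth functions of $z_p$. If $\sum_pG_p$ is constant, then all these coefficients are polynomials.*

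*Proof.* Fix $p$. For each $p'\ne p$, choose $b_{p'}\perp e_{p'}$ with $b_{p'}^Te_p=1$. Then $\partial_{b_{p'}}^3G_{p'}=0$, so the operator $\partial_{z_p}\prod_{p'\ne p}\partial_{b_{p'}}^3$ annihilates $G_p$. This operator is $\partial_{z_p}^{3P-2}$ plus constant-coefficient terms that lower the degree in $y_p$. Hence the coefficients of degree two are polynomials, then those of degree one, and then that of degree zero. ∎

The next theorem shows that the family (1) accounts for all the exceptions but one.

**Theorem 5.2.** *Let $\phi$ be any bounded $C^\infty$ function with $\phi'>0$. Suppose that the true slopes are nonzero and pairwise non-parallel. Then H-4 fails if and only if, after affine changes of its argument and its value, $\phi$ satisfies (1) or $\phi'(t)=e^{-t^2/2}$.*

*Proof.* Each listed function satisfies an equation $P_1\phi'+P_2\phi''=0$, with nonzero polynomials of degrees at most $1$ and $2$ respectively. So it violates H-4.

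Conversely, apply Lemma 5.1 to a nontrivial relation. We obtain
$$c\phi+P_1\phi'+P_2\phi''=P_0,$$
where $P_0,P_1,P_2$ are polynomials, $\deg P_1\le1$, $\deg P_2\le2$ and $(c,P_1,P_2)\ne0$.

Let $\chi$ be a smooth probability density with compact support in $(1,2)$. Evaluate the identity at $Ts$, integrate against $\chi(s)$, and let $T\to\pm\infty$. For $b\in\{1,2\}$ and $a\le b$,
$$\int(Ts)^a\phi^{(b)}(Ts)\chi(s)\,ds=(-1)^bT^{a-b}\int\big(\phi(Ts)-\phi(\pm\infty)\big)(s^a\chi)^{(b)}\,ds\to0 .$$
So $P_0$ is a constant, equal to both $c\phi(+\infty)$ and $c\phi(-\infty)$. Therefore $c=0$ and $P_0=0$.

We are left with Pearson's equation $\phi''/\phi'=-P_1/P_2$. Its left side is continuous, so the reduced denominator has no real root. If that denominator is constant, integrability of $\phi'$ forces a Gaussian function. Otherwise an affine change makes it $1+t^2$. Integration then gives (1), and integrability gives $\operatorname{Re}\alpha>\frac12$. ∎

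We return to (1). The following statement replaces H-4. As in [5] and [11], the proof looks at complex singularities.

**Proposition 5.3.** *Let $G_p$ be blocks at finitely many distinct points $w_p\in\mathcal W$. If $\gamma+\sum_pG_p=0$ almost everywhere, then $\gamma$ and all the coefficients in (2) vanish.*

*Proof.* By continuity the identity holds everywhere. Group the blocks with parallel slopes, use common coordinates $(z,y)$ in each group, and apply Lemma 5.1 to the groups. The $g_l$ are bounded, and $g_l'$ and $\phi''$ vanish at infinity. So in each group the coefficients of degree one and two in $y$ vanish, and the coefficient of degree zero is constant.

Differentiate that constant in $z$, and note that $\phi''=-\operatorname{Re}g_1'$. All the resulting identities have the form
$$\sum_p\operatorname{Re}\sum_lc_{pl}\,g_l'\Big(\frac{z-\mu_p}{s_p}\Big)=0\quad(z\in\mathbb R),\qquad c_{p0}\in\mathbb R .$$
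The pairs $(\mu_p,|s_p|)$ are distinct, because $w_p\ne\pm w_{p'}$. It remains to show that all $c_{pl}$ vanish.

For $l\ge1$, $g_l$ is a nonzero multiple of $(1+\mathrm it)^{1-\alpha-l}(1-\mathrm it)^{1-\bar\alpha}$. Hence $g_l'/\phi'$ is a rational function whose only pole is $\mathrm i$, of exact order $l$. The $p$-th summand is therefore $(\phi'R_p)((z-\mu_p)/s_p)$, where $R_p$ is rational with no poles other than $\pm\mathrm i$. If some $c_{pl}\ne0$, then $R_p$ has a pole at $\mathrm i$ or is a nonzero constant.

Among such indices, choose $p$ with $|s_p|$ minimal. The identity extends holomorphically to the strip $|\operatorname{Im}z|<|s_p|$. Let $z$ tend vertically to $\mu_p+\mathrm is_p$. The $p$-th summand is unbounded while the others stay bounded, a contradiction. ∎

## 6 Conclusion

For the Pearson IV sigmoids, under A-1 and A-2, the tightness and consistency results of [11] hold without H-4, but the limit law holds only up to one redundant unit. The correct index set involves derivatives of order $r+1$, so no expansion of fixed order covers all widths. We have kept the lower bound on the output weights. We have not determined the limit for the error function, the remaining case of Theorem 5.2.

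## 7 Appendix: Proof of Theorem 3.1

### 7.1 Reparameterization

By Proposition 5.3, $F_\theta=F_{\theta^0}$ implies $\beta=\beta^0$ and $\sum_ja_j\delta_{w_j}=\sum_pa_p^0\delta_{w_p^0}$. Fix small disjoint balls in $\mathcal W$ around the $w_p^0$. Let $\mathcal N$ be the set of $\theta\in\Theta_k$ such that every $w_j$ lies in a ball and every ball contains some $w_j$. The units in one ball form a *cluster*.

The uniform law of large numbers gives $\|F_{\hat\theta}-F_{\theta^0}\|_2\to0$ in probability. By compactness, $\hat\theta$ approaches the set $\{\theta:F_\theta=F_{\theta^0}\}$. Since $a_j\ge\eta$, it lies in $\mathcal N$ with probability tending to one.

In the ball around $w_p^0$, with $t=t_p$ and $y$ as in (2), we use the smooth coordinates $(\zeta,v)\in\mathbb C\times\mathbb R^{d-1}$ defined by
$$w^Tx=\frac{t-\mu+v^Ty}{s},\qquad\zeta=\mu+\mathrm i(s-1).$$
Then $\phi(w^Tx)=\Phi(t+v^Ty,\zeta)$, where $\Phi(t,\zeta)=\phi((t-\mu)/s)$. Put $N=2k$.

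**Lemma 7.1.** *There are polynomials $H_l$ in $\zeta,\bar\zeta$, with $H_0=1$ and $H_l(\zeta)=\zeta^l+O(|\zeta|^{l+1})$, such that for every $\nu\ge0$, uniformly in $t$,*
$$\partial_t^\nu\Phi(t,\zeta)=\operatorname{Re}\sum_{l=0}^NH_l(\zeta)\,g_l^{(\nu)}(t)+O(|\zeta|^{N+1}).$$

The calculation is given in Section 7.6.

For $\theta\in\mathcal N$, attach to the $p$-th cluster the block $G_p$ with coefficients
$$A_0=\sum_ja_j-a_p^0,\quad A_l=\sum_ja_jH_l(\zeta_j)\ \ (l\ge1),\quad B_l=\sum_ja_jH_l(\zeta_j)v_j,\quad C=\sum_ja_jv_jv_j^T.\tag{4}$$
The sums run over the cluster, and $l\le N$. Put
$$S_\theta=\beta-\beta^0+\sum_pG_p,\qquad D_\theta=\|S_\theta\|_2 .$$
The functions $S_\theta$ and the cone $\mathbb T_r$ lie in the finite-dimensional space $V$ spanned by the constants and by the blocks at the $w_p^0$ with $l\le N$. By Proposition 5.3, all the coefficients (4) are $O(D_\theta)$. Also $D_{\hat\theta}\to0$ in probability, since $S_\theta$ is continuous and vanishes when $F_\theta=F_{\theta^0}$.

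### 7.2 Configurations with vanishing moments

Given $a_1,\dots,a_m>0$, write $[f,g]=\sum_ja_jf_jg_j$. This form on $\mathbb C^m$ is bilinear, and $[f,\bar g]$ is a Hermitian product. Powers of vectors are taken coordinatewise, with $\xi^0=\mathbf 1$.

**Lemma 7.2.** *Let $\xi\in\mathbb C^m\setminus\{0\}$ satisfy $[\xi^l,\mathbf 1]=0$ for $1\le l\le L$, and let $h\ge1$.*

*(a) The coordinates of $\xi$ take more than $L$ distinct nonzero values. In particular $L<m$.*

*(b) If $L\ge2h-2$, the map $u\mapsto([\xi^l,u])_{0\le l<h}$ from $\mathbb R^m$ to $\mathbb R\times\mathbb C^{h-1}$ is onto. Its kernel $U$ has dimension $m+1-2h$.*

*(c) If $L\ge2h-1$, the Hermitian projection $\omega$ of $\xi^h$ on $U+\mathrm iU$ satisfies $[\xi^h,\xi^h]=[\omega,\omega]$, and $[\xi^h,u]=[\omega,u]$ for all $u\in U$.*

*For $h=1$, (b) and (c) also hold when $\xi=0$.*

*Proof.* (a) Merge equal coordinates, adding their weights. If there were at most $L$ nonzero values, a Vandermonde system would force their positive weights to vanish.

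(b) By (a), $E=\operatorname{span}_{\mathbb C}(\xi,\dots,\xi^{h-1})$ has dimension $h-1$. The vanishing moments show that $\mathbb C\mathbf 1$, $E$ and $\bar E$ are mutually orthogonal for the Hermitian product. Their sum has dimension $2h-1$, and its orthogonal complement is $U+\mathrm iU$. This gives the dimension of $U$, and hence surjectivity.

(c) Now $\xi^h$ is also Hermitian-orthogonal to $\mathbf 1$ and $\bar E$. So $\xi^h=e+\omega$ with $e\in E$. Finally $[e,e]=0$, and $[e,u]=0$ for $u\in U+\mathrm iU$. ∎

For a cluster of $m$ units, let $\tau=\max_j|\zeta_j|$. If the balls are small enough, then uniformly on $\mathcal N$,
$$\|v_j\|^2=O(D_\theta),\qquad\tau^m=O(D_\theta).\tag{5}$$
The first bound follows from $\eta\|v_j\|^2\le\operatorname{tr}C$. For the second, (a) and compactness give $c>0$ such that $\max_{1\le l\le m}|[\xi^l,\mathbf 1]|\ge2c$ whenever $\max_j|\xi_j|=1$ and $a\in[\eta,M]^m$. For $\xi=\zeta/\tau$ we have $\tau^{-l}A_l=[\xi^l,\mathbf 1]+O(\tau)$. So $|A_l|\ge c\tau^l\ge c\tau^m$ for some $1\le l\le m$.

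### 7.3 Expansion of the likelihood

Taylor's formula in $v^Ty$ and Lemma 7.1 give
$$\phi(w^Tx)=\sum_{\nu=0}^4\frac{(v^Ty)^\nu}{\nu!}\operatorname{Re}\sum_{l=0}^NH_l(\zeta)g_l^{(\nu)}(t)+O\big((|\zeta|^{N+1}+\|v\|^5)\|x\|^5\big).\tag{6}$$
After summing over the units, the terms with $\nu\le1$ or $(\nu,l)=(2,0)$ make up $F_{\theta^0}+S_\theta$. By (5), as $D_\theta\to0$, the remainder $R_\theta=F_\theta-F_{\theta^0}-S_\theta$ is the sum of three parts:

- finitely many fixed square-integrable functions with coefficients $o(D_\theta)$, from $\nu=2$ with $l\ge1$, and from $\nu=3$;
- finitely many fixed integrable functions with coefficients $O(D_\theta^2)$, from $\nu=4$;
- a function bounded by $o(D_\theta^2)\|x\|^5$.

By A-2, the central limit theorem and the law of large numbers,
$$\sum_{i=1}^n\varepsilon_iR_\theta(X_i)=o(D_\theta)\,O_P(\sqrt n)+O(D_\theta^2)\,o_P(n)+o(D_\theta^2)\,O_P(n),$$
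where the random factors do not depend on $\theta$. Stopping (6) at $\nu=2$ also gives $|R_\theta(x)|\le o(D_\theta)\|x\|^3$. Hence $\sum_iR_\theta(X_i)^2=o(D_\theta^2)\,O_P(n)$.

Define $Z_n\in V$ by $\langle Z_n,S\rangle=n^{-1/2}\sum_i\varepsilon_iS(X_i)$ for $S\in V$. It converges in law to a standard Gaussian vector $Z$ of $V$. The empirical inner product on $V$ converges to that of $L^2(q)$. With $\Delta=S_\theta+R_\theta$, twice the log-likelihood ratio equals $\sum_i(2\varepsilon_i\Delta(X_i)-\Delta(X_i)^2)$. So for every sequence $c_n\to0$, uniformly over $\theta\in\mathcal N$ with $D_\theta\le c_n$,
$$2\big(l_n(\theta)-l_n(\theta^0)\big)=\|Z_n\|_2^2-\|Z_n-\sqrt n\,S_\theta\|_2^2+o_P(1)\,(1+nD_\theta^2).\tag{7}$$

### 7.4 Asymptotic index set

For $\omega\in\mathbb C^\rho$ and a real $\rho\times(d-1)$ matrix $u$, put
$$\operatorname{Gram}(\omega,u)=\begin{pmatrix}\omega^T\omega&\omega^Tu\\u^T\omega&u^Tu\end{pmatrix}.$$

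**Lemma 7.3.** *The closure of the set of these matrices is the set of all $\Gamma=\begin{pmatrix}A&B^T\\B&C\end{pmatrix}$ with $C$ real, $C\succeq0$ and $\operatorname{rank}_{\mathbb C}\Gamma\le\rho$.*

*Proof.* The second set is closed and contains the first. Conversely, take $\Gamma$ in the second set. Write $C=u^Tu$, where $u$ has $\operatorname{rank}C$ rows, and $B=u^T\omega+B'$ with $CB'=0$. Then
$$\Gamma=\operatorname{Gram}(\omega,u)+\Gamma',\qquad\Gamma'=\begin{pmatrix}A'&B'^T\\B'&0\end{pmatrix},$$
and the Schur complement formula gives $\operatorname{rank}\Gamma=\operatorname{rank}C+\operatorname{rank}\Gamma'$. Stacking rows adds Gram matrices, so it suffices to approximate $\Gamma'$ using $\operatorname{rank}\Gamma'$ rows.

If $B'=0$ and $A'\ne0$, use the single row $(\sqrt{A'},0)$. If $B'\ne0$, the rank is two, and we take
$$\omega_s=s^{-1}(1,\mathrm i)^T+\tfrac14sA'(1,-\mathrm i)^T,\qquad u_s=s\,(\operatorname{Re}B',\operatorname{Im}B')^T .$$
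Then $\omega_s^T\omega_s=A'$, while $u_s^T\omega_s\to B'$ and $u_s^Tu_s\to0$ as $s\to0$. ∎

**Proposition 7.4.**

*(a) If $\theta_n\in\mathcal N$, $\delta_n\to0^+$ and $S_{\theta_n}/\delta_n\to S$, then $S\in\mathbb T_r$.*

*(b) For every $S\in\mathbb T_r$ there are $\theta(\delta)\in\mathcal N$ such that $S_{\theta(\delta)}/\delta\to S$ as $\delta\to0^+$. The output weights can be taken equal within each cluster.*

**Proof of (a).** We pass to subsequences freely and drop the index $n$. The cluster sizes can be assumed constant. It suffices to show that a cluster of $m$ units yields a limit block of cost at most $m-1$. The limit of $C/\delta$ is clearly positive semidefinite.

Assume that $\tau^l/\delta$ converges in $[0,\infty]$ for each $l\le N$. Let $h\ge1$ be the least integer for which $b=\lim\tau^h/\sqrt\delta$ is finite. It exists by (5), and $2h\le m+1$. By (5) again, we may assume that the $a_j$ converge and that
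$$\zeta_j/\tau\to\xi_j,\qquad v_j/\sqrt\delta\to u_j .$$
If $\tau=0$ along the sequence, then $h=1$ and we put $\xi=0$. Otherwise $\xi\ne0$. We use the limit weights in $[\cdot,\cdot]$, and let $u$ be the matrix with rows $u_j^T$.

We have $A_l=O(\tau^l)=o(\delta)$ for $l>2h$, and $B_l=O(\tau^l\sqrt\delta)=o(\delta)$ for $l>h$. So the limit block admits the level $h$. Its matrix $\Gamma$ is the Gram matrix, for $[\cdot,\cdot]$, of $b\xi^h$ and the columns of $u$.

All $A_l$ and $B_l$ are $O(\delta)$. The minimality of $h$ therefore gives
$$[\xi^l,\mathbf 1]=\lim\frac{A_l}{\tau^l}=0\quad(1\le l\le2h-2),\qquad\sum_ja_j\xi_j^lu_j=\lim\frac{B_l}{\tau^l\sqrt\delta}=0\quad(0\le l<h).$$
So the columns of $u$ lie in the space $U$ of Lemma 7.2(b).

If $b>0$, the first identity also holds for $l=2h-1$, and Lemma 7.2(c) lets us replace $b\xi^h$ by $b\omega$. If $b=0$, that vector is zero. In both cases $\Gamma$ is a Gram matrix of vectors of $U+\mathrm iU$. Hence $\operatorname{rank}\Gamma\le m+1-2h$, and the cost is at most $m-1$. ∎

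**Proof of (b).** Choose cluster sizes $m_p$ with sum $k$, such that the $p$-th block of $S$ has cost at most $m_p-1$. Take $\beta=\beta^0+\delta\gamma$.

Fix a cluster, of size $m$. Denote the target coefficients by $A_l^*,B_l^*,\Gamma^*$ and the level by $h$. Put $\rho=m+1-2h$, so that $\operatorname{rank}\Gamma^*\le\rho$. Take all output weights equal to $(a_p^0+\delta A_0^*)/m$, which A-1 allows for small $\delta$. This settles $A_0$. The common weight tends to a positive constant, so after rescaling the target we may put $a_j=1$ in the other formulas (4). The attainable targets form a closed set, so it suffices to attain a dense set of them.

*Step 1: prescribing moments.* For $1\le l\le m$, let
$$\pi_l(\xi)=\sum_j\xi_j^l,\qquad\pi_l^\tau(\xi)=\tau^{-l}\sum_jH_l(\tau\xi_j).$$
We claim that if $c^\tau\to\pi(\xi)$ in $\mathbb C^m$ as $\tau\to0$, then there are $\xi^\tau\to\xi$ with $\pi^\tau(\xi^\tau)=c^\tau$.

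By Newton's identities, $\pi:\mathbb C^m\to\mathbb C^m$ is a proper holomorphic map of degree $m!$ whose fibers are the permutation orbits. Moreover $\pi^\tau\to\pi$ locally uniformly. On an open ball containing the orbit of $\xi$, the Brouwer degree of $\pi^\tau-c^\tau$ is therefore $m!$ for small $\tau$. So a solution exists in this ball, and such solutions approach the orbit. Since $\pi^\tau$ is symmetric, we can reorder their coordinates so that they tend to $\xi$.

We then put $\zeta_j=\tau\xi_j^\tau$. Suppose that $\xi\ne0$ and $\pi_l(\xi)=0$ for $l\le2h-2$. The linear maps
$$\mathcal L_\tau:\mathbb R^m\to\mathbb R\times\mathbb C^{h-1},\qquad\mathcal L_\tau u=\Big(\tau^{-l}\sum_jH_l(\zeta_j)u_j\Big)_{0\le l<h},$$
converge to the surjection of Lemma 7.2(b). So they have uniformly bounded right inverses for small $\tau$. We apply them to matrices column by column.

*Step 2: the case $\rho=0$.* Here $m=2h-1$ and $\Gamma^*=0$. By density, assume $A_m^*\ne0$. Let $\tau=\delta^{1/m}$, and choose $\xi$ with $\pi(\xi)=(0,\dots,0,A_m^*)$. This is a regular polygon.

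Step 1 with $c_l^\tau=\tau^{m-l}A_l^*$ gives $A_l=\delta A_l^*$ for $1\le l\le m$. Next solve $\mathcal L_\tau v=(\delta\tau^{-l}B_l^*)_{l<h}$, with $v=O(\delta\tau^{1-h})=O(\tau^h)$. Then $B_l=\delta B_l^*$ for $l<h$. All the remaining coefficients are $O(\tau^{2h})=o(\delta)$, as required.

*Step 3: a limit configuration when $\rho\ge1$.* By Lemma 7.3 and density, assume $\Gamma^*=\operatorname{Gram}(\omega^*,u^*)$ with $0\ne\omega^*\in\mathbb C^\rho$. We look for $\xi\ne0$ with $\pi_l(\xi)=0$ for $l\le2h-1$, whose vector $\omega$ in Lemma 7.2(c) satisfies
$$\omega^T\omega=\omega^{*T}\omega^*,\qquad\|\omega\|=\|\omega^*\|.\tag{8}$$
Multiplying $\xi$ by a complex number $z\ne0$ leaves $U$ unchanged and multiplies $\omega$ by $z^h$. So it suffices to match the ratio $|\omega^T\omega|/\|\omega\|^2\in[0,1]$.

If $\rho=1$, the target ratio is $1$. Take for $\xi$ the $2h$-th roots of unity. Then $\omega=\xi^h$ is real and nonzero, so its ratio is $1$.

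If $\rho\ge2$, take for $\xi$ the roots of
$$z^{2h+1}-cz-(1-c),\qquad0\le c\le1,$$
ordered continuously in $c$, followed by $m-2h-1$ zeros. Newton's identities give $\pi_l(\xi)=0$ for $l\le2h-1$, and $\omega^T\omega=\pi_{2h}(\xi)=2hc$. The dimension of $U$ is constant, so $\omega$ is continuous in $c$. It is nonzero for $c>0$. At $c=0$ we have $\omega=\xi^h\ne0$, and the ratio is $0$. At $c=1$ the vector $\omega=\xi^h$ is real, and the ratio is $1$. The intermediate value theorem now gives (8).

The two numbers in (8) determine the Euclidean Gram matrix of the real and imaginary parts of $\omega$. Since $\dim U=\rho$, there is a linear isometry $\mathbb R^\rho\to U$ whose complex extension sends $\omega^*$ to $\omega$. Let $u$ be the image of $u^*$. Its columns lie in $U$, and Lemma 7.2(c) gives $\operatorname{Gram}(\xi^h,u)=\Gamma^*$.

*Step 4: the case $\rho\ge1$.* Let $\tau=\delta^{1/(2h)}$, and take $(\xi,u)$ from Step 3. Apply Step 1 with
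$$c_l^\tau=\tau^{2h-l}A_l^*\quad(l<2h),\qquad c_l^\tau=\pi_l(\xi)\quad(2h\le l\le m).$$
Since $\mathcal L_\tau u\to0$, we can choose $u^\tau\to u$ with $\mathcal L_\tau u^\tau=(\tau^{h-l}B_l^*)_{l<h}$. Put $v_j=\tau^hu_j^\tau$.

Then $A_l=\delta A_l^*$ for $1\le l<2h$, and $B_l=\delta B_l^*$ for $l<h$. The matrix (3), divided by $\delta$, tends to $\operatorname{Gram}(\xi^h,u)=\Gamma^*$. All higher coefficients are $O(\tau^{2h+1})=o(\delta)$. ∎

### 7.5 End of the proof

*Part 1.* The left side of (7) is nonnegative at $\hat\theta$, so $\sqrt n\,D_{\hat\theta}=O_P(1)$. By Proposition 7.4(a), the distance from $\sqrt n\,S_{\hat\theta}$ to $\mathbb T_r$ tends to zero in probability. With (7), this bounds $2\lambda_n^k$ from above. For the matching lower bound, apply Proposition 7.4(b), with $\delta=n^{-1/2}$, to the points of a finite net of a large ball of $\mathbb T_r$. We obtain
$$2\lambda_n^k=\|Z_n\|_2^2-\operatorname{dist}(Z_n,\mathbb T_r)^2+o_P(1),\qquad\|Z_n-\sqrt n\,S_{\hat\theta}\|_2=\operatorname{dist}(Z_n,\mathbb T_r)+o_P(1).\tag{9}$$
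Since $\Lambda(\mathbb T_r)=\|Z\|_2^2-\operatorname{dist}(Z,\mathbb T_r)^2$, part 1 follows.

*Part 2.* Let $\omega\in\mathbb C$ and $u\in\mathbb R^{d-1}$. Put $(\zeta,v)=(\tau\omega,\tau u)$ in (6) and compare the terms of order $\tau^2$. Modulo affine functions times $\phi'(t)$, we get
$$\tfrac12\big(u^Ty-\operatorname{Re}\omega-t\operatorname{Im}\omega\big)^2\phi''(t)\equiv\operatorname{Re}\big(\omega^2g_2(t)+\omega\,u^Ty\,g_1'(t)\big)+\tfrac12(u^Ty)^2\phi''(t).$$
The expression squared on the left is an arbitrary affine function of the input. Since $g_1=(\mathrm it-1)\phi'$, the free coefficients $A_1$ and $B_0$ produce exactly the affine functions times $\phi'$. So a matrix $Q_p\succeq0$ of rank at most $\rho$ corresponds to a block of level $1$ whose $\Gamma$ is a Gram matrix with $\rho$ rows. Lemma 7.3 then identifies the closure of $\mathbb Q_r$.

For $r\le1$, only the level $1$ is possible. For $r\ge2$, the function $\operatorname{Re}g_3(t_1)$ lies in $\mathbb T_r$ but not in the closure of $\mathbb Q_r$. When $Z$ is close to it, $\Lambda(\mathbb T_r)>\Lambda(\mathbb Q_r)$. So the two variables have different expectations.

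*Part 3.* Clusters have at most $r+1$ units. The upper bound follows from (5) and $D_{\hat\theta}=O_P(n^{-1/2})$.

For the lower bound, note that $S^*=\operatorname{Re}g_{r+1}(t_1)$ has cost $r$ at the level $\lceil(r+1)/2\rceil$. So $S^*\in\mathbb T_r$. For each $c>0$, the event $\|Z_n-S^*\|_2<c$ has a positive limiting probability. On this event, (9) gives $\|\sqrt n\,S_{\hat\theta}-S^*\|_2\le2c+o_P(1)$. For small $c$, with probability bounded away from zero, the first cluster therefore has $|A_{r+1}|\ge\frac12n^{-1/2}$. Since $A_{r+1}=O(\tau^{r+1})$, its radius $\tau$ is then at least a constant times $n^{-1/(2r+2)}$. ∎

### 7.6 The derivatives of a hidden unit

It remains to prove Lemma 7.1. Put $z=(t-\mu)/s$. Then $s\,\partial_\mu\Phi=-\phi'(z)$ and $s\,\partial_s\Phi=-z\phi'(z)$, and
$$s^2(\partial_\mu^2+\partial_s^2)\Phi=(1+z^2)\phi''(z)+2z\phi'(z).$$
With $\partial_\zeta=\frac12(\partial_\mu-\mathrm i\partial_s)$, equation (1) gives
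$$2s\,\partial_\zeta\partial_{\bar\zeta}\Phi=(\operatorname{Re}\alpha-1)\,\partial_s\Phi-\operatorname{Im}\alpha\;\partial_\mu\Phi .$$
By induction, every mixed derivative $\partial_\zeta^a\partial_{\bar\zeta}^b\Phi(t,0)$ with $a,b\ge1$ is a combination of pure derivatives in $\zeta$ or in $\bar\zeta$, of orders between $1$ and $a+b-1$. The coefficients do not depend on $t$.

For the pure derivatives, (1) gives
$$\partial_\zeta\Phi=-\tfrac12\,s^{2\operatorname{Re}\alpha-2}\,(1+\mathrm it-\mathrm i\zeta)^{-\alpha}\,(1-\mathrm it+\mathrm i\bar\zeta)^{1-\bar\alpha}.$$
The last factor is annihilated by $\partial_\zeta$. By Leibniz' rule, $\frac2{l!}\partial_\zeta^l\Phi(t,0)$ equals $g_l(t)$ plus a combination of $g_1,\dots,g_{l-1}$. Since $\Phi$ is real, its Taylor term of degree $l\ge1$ is $\operatorname{Re}(\zeta^lg_l)$ plus the real part of a combination of $g_1,\dots,g_{l-1}$, with coefficients homogeneous of degree $l$ in $\zeta,\bar\zeta$. Collecting the coefficients of each $g_l$ defines $H_l$.

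Finally, every derivative of $\Phi$ in $(t,\mu,s)$ is a combination of the functions $z^a\phi^{(b)}(z)$ with $a\le b$, with coefficients bounded near $s=1$. These functions are bounded, because $\phi^{(b)}(z)=O(|z|^{1-2\operatorname{Re}\alpha-b})$ at infinity for $b\ge1$. Hence the Taylor remainders, here and in (6), are uniform in $t$. ∎
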